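# The Price of Stationarity in Total-reward MDPs with VaR and CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies that optimize Value at Risk (VaR) or Conditional Value at Risk (CVaR) must remember past rewards, so they are often replaced by stationary policies optimized for an entropic risk measure. We determine the cost of this replacement under the total reward criterion, with rewards of both signs. Every transient MDP has *one* stationary deterministic policy whose CVaR is within a constant of the history-dependent optimum at *all* levels $\alpha$, although that optimum can diverge like $\log(1/\alpha)$. Policies optimized for Entropic Value at Risk (EVaR) also lose only a constant. Over MDPs with $S$ states, expected horizon $H$, unit-bounded rewards and nonzero transition probabilities at least $H^{-2}$, the worst-case loss as $\alpha\to0$ lies between $(S-4)(H-2)$ and $(1+o(1))SH$ times $\log\log(1/\alpha)$. The main tool is a Cramér–Lundberg theorem for arbitrary finite MDPs, proved by inverting the exponential Bellman equation at the risk level where its solution becomes infinite.

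## 1 Introduction

VaR, CVaR and the probability of ruin are standard measures of catastrophic loss, and all three are hard to optimize in a Markov decision process (MDP). Optimal CVaR policies depend on the accumulated reward (Bäuerle and Ott, 2011) and can need exponential memory (Meggendorfer, 2022). With rewards of both signs, exact optimization is at least as hard as the Positivity problem for linear recurrences (Piribauer and Baier, 2024).

A common remedy is to optimize an entropic proxy (Hau et al., 2023; Marthe et al., 2025). Su et al. (2024) showed that, in transient MDPs with rewards of both signs, the Entropic Risk Measure (ERM) and EVaR have optimal stationary policies. Their key idea is to pass to exponential value functions. The Bellman operator then consists of non-negative matrices, and a policy's value is bounded exactly when its matrix has spectral radius below one.

These works leave open how much the proxy loses. The inequality $\mathrm{EVaR}\le\mathrm{CVaR}$ certifies the computed policy but does not limit what a policy with memory could achieve. In finite-horizon experiments, Marthe et al. (2025) find that the advantage of memory is largest far in the tail. The only general bound we know is the trivial $O(H\log(1/\alpha))$, which every policy satisfies.

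Our main contribution is to determine this loss, both for a fixed MDP and in the worst case. We use the exponential value function at the point where it stops being bounded. There it has a pole, whose location $b$ and order $k$ are determined by stationary policies. We prove that no history-dependent policy can make the probability of losing $x$ smaller than a constant times $x^{k-1}e^{-bx}$, and that one stationary policy attains this order from every state.

| Objective | Earlier guarantee | This paper |
|---|---|---|
| Ruin, any finite MDP | vanishing additive error at large capital | **constant factor** at large capital |
| VaR and CVaR, fixed transient MDP | $O(H\log\frac1\alpha)$ | $\boldsymbol{O(1)}$ |
| VaR and CVaR, worst case | $O(H\log\frac1\alpha)$ | $\boldsymbol{\Theta(SH\log\log\frac1\alpha)}$ as $\alpha\to0$ |

*Table 1: Loss of a stationary policy against all history-dependent policies.*

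Table 1 compares the results with earlier guarantees. The closest work concerns ruin. Ferguson (1965) suggested that a rich gambler who fears ruin should maximize an exponential utility. Browne (1995), Gaier et al. (2003) and Hipp and Schmidli (2004) confirmed versions of this principle in insurance models whose only state is the capital. In one-state MDPs, a fixed action is eventually optimal under extra conditions (Berger et al., 2008), but in general the exact optimum need not even be ultimately periodic (Guilmant et al., 2026). For one-counter MDPs, Brázdil et al. (2013) obtain the additive guarantee in the table, which does not control the relative error of small probabilities. Our ruin theorem allows any finite state space and needs no irreducibility, non-lattice or uniqueness assumption.

Several tools are borrowed. Comparing policies through Laurent coefficients goes back to Miller and Veinott (1969). Zijm (1987) found polynomial-times-exponential growth, in the time variable, for controlled non-negative matrices. Beare and Toda (2022) relate poles to tails for uncontrolled chains. Our upper bound uses the smoothing step of the Wiener–Ikehara method (Korevaar, 2004).

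**Notation.** Random variables carry a tilde, and vectors and matrices are bold. The spectral radius is $\rho$. We write $f\asymp g$ when $f/g$ lies between two positive constants. Constants may depend on the MDP unless stated otherwise, but never on the policy, the capital $x$ or the level $\alpha$. We set $0\cdot\infty=0$, $1/\infty=0$ and $L:=1+\log(1/\alpha)$.

## 2 Background on tail risk in MDPs

**Markov decision processes.** An MDP has $S$ ordinary states, an absorbing sink $\bot$ with zero reward, and finitely many actions. Transition probabilities are $p(s,a,s')$, and the smallest positive one is $p_{\min}$. Rewards $r(s,a,s')$ are real numbers, scaled to lie in $[-1,1]$.

The sets $\Pi_{\rm HR}$, $\Pi_{\rm SR}$ and $\Pi_{\rm SD}$ contain the history-dependent randomized, stationary randomized and stationary deterministic policies. We identify the last with deterministic decision rules $d$. The reward collected in the first $t$ steps is $\tilde R_t$.

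The MDP is *transient* if every policy in $\Pi_{\rm SD}$ reaches $\bot$ almost surely from every state. Then all policies do, and the total return $\tilde R:=\lim_t\tilde R_t$ is well defined. In this case $H$ denotes an upper bound on the expected time to reach $\bot$, over all states and policies.

**Risk measures.** Larger values are better. For an integrable $\tilde x$, let

$$
\begin{aligned}
\mathrm{VaR}_\alpha[\tilde x]&:=\sup\{y:\mathbb P[\tilde x<y]\le\alpha\},\\
\mathrm{CVaR}_\alpha[\tilde x]&:=\frac1\alpha\int_0^\alpha \mathrm{VaR}_u[\tilde x]\,du=\sup_y\Big\{y-\frac1\alpha\mathbb E(y-\tilde x)^+\Big\},\\
\mathrm{EVaR}_\alpha[\tilde x]&:=\sup_{\beta>0}-\frac1\beta\Big(\log\mathbb E e^{-\beta\tilde x}+\log\frac1\alpha\Big).
\end{aligned}
$$

They satisfy $\mathrm{EVaR}_\alpha\le\mathrm{CVaR}_\alpha\le\mathrm{VaR}_\alpha$ (Ahmadi-Javid, 2012).

We say that $\tilde x$ *dominates* $\tilde y$ if $\mathbb EU(\tilde x)\ge\mathbb EU(\tilde y)$ for every concave non-decreasing $U$. For integrable variables, this holds if and only if $\mathrm{CVaR}_\alpha[\tilde x]\ge\mathrm{CVaR}_\alpha[\tilde y]$ for all $\alpha\in(0,1]$ (Föllmer and Schied, 2016, Section 2.4).

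**Risk-averse MDPs.** For a fixed initial state, $\mathrm{CVaR}^\pi_\alpha$ denotes the CVaR of $\tilde R$ under $\pi$, and likewise for VaR and EVaR. We apply risk measures directly to $\tilde R$ rather than take limits of finite-horizon risks.

## 3 Solving the Ruin Criterion

This section does not assume transience. The probability of ruin from state $s$ with capital $x$ is

$$
\psi^\pi_s(x):=\mathbb P^{\pi,s}\big[x+\tilde R_t<0\text{ for some }t\ge0\big],\qquad \psi^\star_s(x):=\inf_{\pi\in\Pi_{\rm HR}}\psi^\pi_s(x).
$$

### 3.1 Breakdown Levels

We first set aside the states from which losses can be kept bounded. The following lemma is familiar from energy games (Brim et al., 2011).

**Lemma 3.1.** *The states split into a safe set $\mathcal Z\ni\bot$ and an unsafe set $\mathcal U$ with two properties.*

*(a) Some decision rule on $\mathcal Z$, the safe rule, stays in $\mathcal Z$ and guarantees $\tilde R_t\ge-S$ for all $t$.*

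*(b) For every $y$ there is $T$ such that $\mathbb P^{\pi,s}[\min_{t\le T}\tilde R_t<-y]\ge p_{\min}^T$ for all $s\in\mathcal U$ and $\pi\in\Pi_{\rm HR}$.*

Let $\tilde\tau$ be the hitting time of $\mathcal Z$. For a rule $d$ and $s,s'\in\mathcal U$, define

$$
B^d_{s,s'}(\beta):=p(s,d(s),s')\,e^{-\beta r(s,d(s),s')},\qquad
w^d_s(\beta):=\sum_{t\ge0}\big(\boldsymbol B^d(\beta)^t\boldsymbol 1\big)_s=\mathbb E^{d,s}\sum_{t<\tilde\tau}e^{-\beta\tilde R_t}.
$$

These are the exponential matrices of Su et al. (2024), restricted to $\mathcal U$. We sum the exponential weight over time instead of collecting it at termination, which removes the need for transience. The exponential Bellman equation becomes

$$
\boldsymbol w=\boldsymbol 1+\min_d\boldsymbol B^d(\beta)\boldsymbol w.\tag{1}
$$

**Lemma 3.2.** *(a) For each $\beta>0$, the least solution of (1) in $[0,\infty]^{\mathcal U}$ is $\boldsymbol w^\star(\beta):=\min_d\boldsymbol w^d(\beta)$. A single rule attains this minimum in all states.*

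*(b) For each $d$ and $s\in\mathcal U$, the set $\{\beta>0:w^d_s(\beta)<\infty\}$ equals $(0,b^d_s)$ for some $b^d_s\in[0,\infty)$. If $b^d_s>0$, then $w^d_s$ has a meromorphic continuation to $\mathbb C$ with a pole at $b^d_s$.*

The *breakdown level* of $s\in\mathcal U$ is $b_s:=\max_db^d_s$. If $b_s>0$, let $k_s$ be the smallest pole order among the maximizing rules. Equivalently,

$$
w^\star_s(\beta)\asymp(b_s-\beta)^{-k_s}\quad\text{as }\beta\uparrow b_s .
$$

If $b_s=0$, put $k_s:=1$. For safe states, put $b_s:=\infty$ and $k_s:=1$.

### 3.2 Optimal Ruin Probability

The numbers $b_s$ and $k_s$ are defined through stationary policies alone, yet they govern all policies.

**Theorem 3.3.** *Every finite MDP has a policy $\pi^\star\in\Pi_{\rm SD}$, equal to the safe rule on $\mathcal Z$, such that*

$$
\psi^\star_s(x)\;\asymp\;\psi^{\pi^\star}_s(x)\;\asymp\;(1+x)^{k_s-1}e^{-b_sx}\qquad\text{for all }s\in\mathcal U,\ x\ge0 .
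$$

Hence, whenever the risk of ruin can be driven to zero, memory is worth only a bounded amount of capital.

**Corollary 3.4.** *There is $C$ such that $\psi^{\pi^\star}_s(x+C)\le\psi^\star_s(x)$ for all $x\ge0$ and all $s$ with $b_s>0$.*

We outline the proof here and give it in full in Appendix A. The first step extends the link between unbounded values and Perron vectors to the nonlinear operator in (1). An infinite value produces a vector that no action can shrink, and this vector gives a bound for every policy.

**Lemma 3.5.** *For all $s\in\mathcal U$ and $x\ge0$, we have $\psi^\star_s(x)\ge p_{\min}^{S-1}e^{-b_s(x+S)}$.*

The second step recovers the polynomial factor. Multiplying a Laplace transform by $e^{-\beta r}$ corresponds to shifting the capital by $r$. We would therefore like to invert the inequalities contained in (1), but inversion does not preserve inequalities. It does preserve the sign of the leading Laurent coefficient at a pole. The inverted principal part of the value function thus satisfies the Bellman inequalities of the ruin problem, for every action, once the capital is large.

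## 4 Solving VaR and CVaR Total Reward Criteria

From now on the MDP is transient. Fix an initial state $s$ and write $b=b_s$ and $k=k_s$. Transience implies $b\ge1/H$. The proofs are in Appendix B.

### 4.1 Reduction to Ruin

After any loss, a transient MDP terminates within $S$ steps with probability bounded away from zero. The tail of the total return therefore has the same order as the probability of ruin. Inverting that tail leads to

$$
q(\alpha):=-\frac{L+(k-1)\log L}{b}.
$$

**Theorem 4.1.** *Let $\pi^\star$ be the policy of Theorem 3.3. There is $C$ such that, for all $\pi\in\Pi_{\rm HR}$ and $\alpha\in(0,1]$,*

$$
\mathrm{CVaR}^\pi_\alpha-C\;\le\;q(\alpha)\;\le\;\mathrm{CVaR}^{\pi^\star}_\alpha+C .
$$

*The same inequalities hold for VaR when $\alpha\le1/2$.*

Neither $\pi^\star$ nor $C$ depends on $\alpha$, so the characterization of dominance in Section 2 gives the following.

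**Corollary 4.2.** *The return of $\pi^\star$, increased by $2C$, dominates the return of every history-dependent policy.*

Thus one stationary policy is $2C$-optimal for every translation-equivariant risk measure that respects dominance. This covers ERM, EVaR and all spectral risk measures, at all parameter values simultaneously.

### 4.2 Algorithms

No new algorithm is needed to obtain a bounded loss. It suffices to optimize EVaR approximately over stationary policies, which Su et al. (2024) do with a sequence of linear programs.

**Theorem 4.3.** *Uniformly in $\alpha\in(0,1)$,*

$$
\sup_{\pi\in\Pi_{\rm HR}}\mathrm{EVaR}^\pi_\alpha=q(\alpha)-\frac{\log L}{b}+O(1).
$$

*Moreover, there is $C'$ such that, for all $\alpha\in(0,1)$ and $\delta\ge0$, every policy $\hat\pi$ that is $\delta$-optimal for $\mathrm{EVaR}_\alpha$ within $\Pi_{\rm SD}$ satisfies*

$$
\mathrm{CVaR}^{\hat\pi}_\alpha\ge\sup_{\pi\in\Pi_{\rm HR}}\mathrm{CVaR}^\pi_\alpha-\delta-C'.
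$$

*The same inequality holds for VaR when $\alpha\le1/2$.*

From an unsafe state, the EVaR *value* underestimates the best CVaR by an unbounded amount, while the EVaR *policy* loses a bounded amount.

## 5 Worst-case Evaluation

The constants in Section 4 depend on the MDP. We now give an explicit bound that depends only on $S$, $H$ and $p_{\min}$. The proofs are in Appendix C.

**Theorem 5.1.** *For every transient MDP and $\alpha\in(0,1)$,*

$$
\sup_{\pi\in\Pi_{\rm HR}}\mathrm{CVaR}^\pi_\alpha-\mathrm{EVaR}^{\pi^\star}_\alpha\;\le\;SH\Big(\log L+2\log\frac H{p_{\min}}+15\Big).
$$

*The same inequality holds with VaR in place of CVaR when $\alpha\le1/2$.*

Since $\mathrm{EVaR}\le\mathrm{CVaR}$, this bounds the loss of $\pi^\star$ and of every EVaR-optimal policy. It improves on the trivial bound when $\log(1/\alpha)$ is large compared with $S\log(SH/p_{\min})$. Its leading term is nearly exact.

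**Theorem 5.2.** *Fix integers $S\ge5$ and $H\ge3$. For every sufficiently small $\alpha$, there is a transient MDP with these parameters and $p_{\min}=H^{-2}$ such that*

$$
\sup_{\pi\in\Pi_{\rm HR}}\mathrm{CVaR}^\pi_\alpha-\sup_{\pi\in\Pi_{\rm SR}}\mathrm{VaR}^\pi_\alpha\;\ge\;(S-4)(H-2)\log L .
$$

Since $\mathrm{CVaR}\le\mathrm{VaR}$, the lower bound applies to both objectives. The example has a single decision, between one slightly expensive loop and a chain of slightly cheap loops. The single loop is safer when little of the loss budget remains, and the chain is safer otherwise. A stationary policy cannot tell these cases apart.

## 6 Conclusion and Future Work

The pole of the exponential value function determines the best achievable tail in a finite MDP, and a stationary policy attains that tail up to a constant factor. In a fixed transient MDP, memory has bounded value for VaR and CVaR. In the worst case, its value grows like $SH\log\log(1/\alpha)$.

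It remains to determine the exact constant factor in the optimal tail, to find the best dependence on $p_{\min}$, and to extend the results to stochastic games.

## References

- A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *J. Optim. Theory Appl.*, 2012.
- N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.*, 2011.
- B. Beare and A. Toda. Determination of Pareto exponents in economic models driven by Markov multiplicative processes. *Econometrica*, 2022.
- N. Berger, N. Kapur, L. Schulman and V. Vazirani. Solvency games. *FSTTCS*, 2008.
- T. Brázdil, V. Brožek, K. Etessami and A. Kučera. Approximating the termination value of one-counter MDPs and stochastic games. *Inf. Comput.*, 2013.
- L. Brim, J. Chaloupka, L. Doyen, R. Gentilini and J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods Syst. Des.*, 2011.
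- S. Browne. Optimal investment policies for a firm with a random risk process. *Math. Oper. Res.*, 1995.
- T. Ferguson. Betting systems which minimize the probability of ruin. *J. SIAM*, 1965.
- H. Föllmer and A. Schied. *Stochastic Finance*, 4th edition. De Gruyter, 2016.
- J. Gaier, P. Grandits and W. Schachermayer. Asymptotic ruin probabilities and optimal investment. *Ann. Appl. Probab.*, 2003.
- Q. Guilmant, F. Luca, R. Mayr, J. Ouaknine and J. Worrell. On periodic and aperiodic optimal strategies in solvency games. arXiv:2609.19438, 2026.
- J. L. Hau, M. Petrik and M. Ghavamzadeh. Entropic risk optimization in discounted MDPs. *AISTATS*, 2023.
- C. Hipp and H. Schmidli. Asymptotics of ruin probabilities for controlled risk processes in the small claims case. *Scand. Actuar. J.*, 2004.
- J. F. C. Kingman. A convexity property of positive matrices. *Quart. J. Math.*, 1961.
- J. Korevaar. *Tauberian Theory*. Springer, 2004.
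- A. Marthe, S. Bounan, A. Garivier and C. Vernade. Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423, 2025.
- T. Meggendorfer. Risk-aware stochastic shortest path. *AAAI*, 2022.
- B. Miller and A. Veinott. Discrete dynamic programming with a small interest rate. *Ann. Math. Statist.*, 1969.
- J. Piribauer and C. Baier. Positivity-hardness results on Markov decision processes. *TheoretiCS*, 2024.
- X. Su, J. Grand-Clément and M. Petrik. Risk-averse total-reward MDPs with ERM and EVaR. arXiv:2408.17286, 2024.
- W. H. M. Zijm. Asymptotic expansions for dynamic programming recursions with general nonnegative matrices. *J. Optim. Theory Appl.*, 1987.

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

On vectors with entries in $[0,\infty]$, define the monotone map

$$
\Phi(\boldsymbol m)_s:=\max\Big\{0,\ \min_a\max_{s':\,p(s,a,s')>0}\big(m_{s'}-r(s,a,s')\big)\Big\}.
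$$

The iterates $\boldsymbol m^T:=\Phi^T(\boldsymbol 0)$ increase to a fixed point $\boldsymbol m$ with $m_\bot=0$. It lies below every $\boldsymbol m'$ with $\Phi(\boldsymbol m')\le\boldsymbol m'$. Let $\mathcal Z:=\{s:m_s<\infty\}$.

Whichever action is chosen, a successor attaining the inner maximum has probability at least $p_{\min}$. By induction, every policy satisfies

$$
\mathbb P^{\pi,s}\Big[\min_{t\le T}\tilde R_t\le-m^T_s\Big]\ge p_{\min}^T.
$$

This proves (b).

On $\mathcal Z$, choose actions attaining the minimum in $\Phi(\boldsymbol m)$. Then $0\le m_{\tilde s_t}\le m_s+\tilde R_t$, so it remains to show that $m_s\le S$.

Suppose that two consecutive finite values $v<v'$ of $\boldsymbol m$ have $v'>v+1$. Lower every finite entry that is at least $v'$ by $v'-v-1$, obtaining $\boldsymbol m'$. The inequalities $m'_{s'}-r(s,a,s')\le m'_s$ still hold for the chosen actions. The only case to check has $s$ lowered and $s'$ not lowered, and then the left side is at most $v+1\le m'_s$. So $\Phi(\boldsymbol m')\le\boldsymbol m'$, contradicting minimality.

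There are at most $S+1$ finite values, the smallest is $0$, and consecutive ones differ by at most $1$. This proves (a). ∎

### A.2 Proof of Lemma 3.2

(a) Iterating the right side of (1) from $\boldsymbol 0$ gives a sequence that increases to a solution $\boldsymbol w$. This solution lies below every supersolution, and hence below every $\boldsymbol w^d$. If $d$ attains the minimum in (1), then iterating $\boldsymbol w=\boldsymbol 1+\boldsymbol B^d\boldsymbol w$ gives $\boldsymbol w\ge\boldsymbol w^d$.

(b) Let $\boldsymbol B(\beta)$ be the block of $\boldsymbol B^d(\beta)$ on the states reachable from $s$ under $d$ within $\mathcal U$. The value at $s$ is finite if and only if it is finite on the whole block, that is, if and only if $\rho(\boldsymbol B(\beta))<1$.

The block contains a cycle of negative reward. Otherwise, following $d$ until $\tilde\tau$ and then the safe rule would guarantee $\tilde R_t\ge-2S$, contradicting Lemma 3.1(b). Hence $\rho(\boldsymbol B(\beta))$ is positive and tends to infinity with $\beta$.

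By Kingman (1961), the spectral radius of a non-negative matrix is log-convex in a parameter when each entry is log-convex or identically zero. Since $\rho(\boldsymbol B(0))\le1$, the positive $\beta$ with $\rho(\boldsymbol B(\beta))<1$ form a bounded, possibly empty interval $(0,b^d_s)$.

For $0<\operatorname{Re}\beta<b^d_s$, the series converges absolutely to $((\boldsymbol I-\boldsymbol B(\beta))^{-1}\boldsymbol 1)_s$. By Cramer's rule, this is a ratio of entire functions. The series diverges at $b^d_s$, so Fatou's lemma gives $w^d_s(\beta)\to\infty$ as $\beta\uparrow b^d_s$. That point is therefore a pole. ∎

### A.3 A Comparison Lemma

**Lemma A.1.** *Let $\mathcal V\subseteq\mathcal U$ and $x_0\in\mathbb R$. For each state $s$, let $g_s$ be a bounded function on $[x_0-1,\infty)$. Assume that:*

1. *$g_s(x)\le\psi^\star_s(x)$ whenever $s\notin\mathcal V$ or $x<x_0$;*
2. *$g_s(x)\le\sum_{s'}p(s,a,s')\,g_{s'}(x+r(s,a,s'))$ for all $s\in\mathcal V$, $x\ge x_0$ and $a$;*
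3. *$g_s(x)\to0$ as $x\to\infty$ for all $s\in\mathcal V$.*

*Then $g_s\le\psi^\star_s$ for all $s$.*

*Proof.* Fix $\pi\in\Pi_{\rm HR}$, $s\in\mathcal V$ and $x\ge x_0$. Let $\tilde x_t:=x+\tilde R_t$, and let $\tilde\sigma$ be the first time that $\tilde s_t\notin\mathcal V$ or $\tilde x_t<x_0$. By condition 2, the process $g_{\tilde s_t}(\tilde x_t)$ stopped at $\tilde\sigma$ is a bounded submartingale.

Fix an integer $y$. Whenever $t<\tilde\sigma$ and $\tilde x_t\le y$, Lemma 3.1(b) bounds the conditional probability of $\{\tilde\sigma<\infty\}$ below by a positive constant. By Lévy's zero–one law, this happens only finitely often on $\{\tilde\sigma=\infty\}$. Thus $\tilde x_t\to\infty$ almost surely on that event.

Conditions 1 and 3 and bounded convergence now give

$$
g_s(x)\le\mathbb E^{\pi,s}\big[\psi^\star_{\tilde s_{\tilde\sigma}}(\tilde x_{\tilde\sigma});\ \tilde\sigma<\infty\big]\le\psi^\pi_s(x).
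$$

The last inequality holds because the continuation of $\pi$ after any history is again a policy. ∎

### A.4 Proof of Lemma 3.5

Fix $\beta>b_s$, so that $w^\star_s(\beta)=\infty$. Call $\boldsymbol u\in[0,1]^{\mathcal U}$ *subinvariant* if $\boldsymbol u\le\boldsymbol B^d(\beta)\boldsymbol u$ for every $d$. The pointwise supremum of all subinvariant vectors is subinvariant. Denote it by $\boldsymbol u$, and let $\mathcal N\subseteq\mathcal U$ be its zero set.

*Step 1: $\boldsymbol w^\star(\beta)$ is finite on $\mathcal N$.* Call an action at a state of $\mathcal N$ *inner* if all its successors lie in $\mathcal N\cup\mathcal Z$. Any other action gives a positive entry of $\boldsymbol B^d\boldsymbol u$ at that state. Every state of $\mathcal N$ has an inner action, since otherwise its entry of $\boldsymbol u$ could be raised.

Let $F$ be the operator $\min_d\boldsymbol B^d(\beta)$ on $\mathbb R_+^{\mathcal N}$, restricted to inner actions. The sequence $\boldsymbol y^0=\boldsymbol 0$, $\boldsymbol y^{t+1}=\boldsymbol 1+F\boldsymbol y^t$ is non-decreasing, so $\boldsymbol y^t\le\boldsymbol 1+F\boldsymbol y^t$.

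Suppose that it is unbounded. Since $F$ is continuous and positively homogeneous, any limit point $\boldsymbol v$ of $\boldsymbol y^t/\|\boldsymbol y^t\|_\infty$ satisfies $\boldsymbol 0\ne\boldsymbol v\le F\boldsymbol v$. Extend $\boldsymbol v$ by zero. For small $\varepsilon>0$, the vector $\boldsymbol u+\varepsilon\boldsymbol v$ is subinvariant: inner actions are covered by $\boldsymbol v\le F\boldsymbol v$, and the other actions on $\mathcal N$ have positive slack. This contradicts maximality.

So $\boldsymbol y^t$ has a finite limit. Extended by $+\infty$ outside $\mathcal N$, that limit is a supersolution of (1), which proves the claim. In particular, $u_s>0$.

*Step 2: positive entries of $\boldsymbol u$ are at least $\theta^{S-1}$, where $\theta:=p_{\min}e^{-\beta}$.* The largest entry is $1$, by scaling. Suppose that two consecutive positive values $v<v'$ of $\boldsymbol u$ have $v<\theta v'$. Multiply all entries that are at most $v$ by $\theta v'/v>1$.

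Consider an action at a modified state. If it has a successor of value at least $v'$, the right side of its inequality is at least $\theta v'$ and the left side is at most $\theta v'$. Otherwise both sides are multiplied by the same factor. At unmodified states only the right side grows. The new vector is therefore subinvariant, a contradiction. So consecutive positive values satisfy $v\ge\theta v'$, and there are at most $S$ of them.

*Step 3.* Apply Lemma A.1 with $\mathcal V=\mathcal U$, $x_0=0$, $g_{s'}(x)=u_{s'}e^{-\beta(x+1)}$ on $\mathcal U$, and $g=0$ on $\mathcal Z$. Condition 1 holds because $\psi^\star=1$ at negative capital, and condition 2 is subinvariance. We obtain $\psi^\star_s(x)\ge p_{\min}^{S-1}e^{-\beta(x+S)}$. Let $\beta\downarrow b_s$. ∎

### A.5 Proof of Theorem 3.3

When $b_s=0$, the claim follows from Lemma 3.5 and $\psi\le1$, whatever the policy.

Now fix a positive breakdown level $b$. Split $\mathcal U$ into $\mathcal U_<$, $\mathcal U_=$ and $\mathcal U_>$ according to whether $b_s$ is below, equal to or above $b$. There are finitely many rules, so one rule $d_b$ attains $\boldsymbol w^\star(\beta_n)$ along a sequence $\beta_n\uparrow b$.

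For $s\in\mathcal U_=\cup\mathcal U_>$, let $h_s$ be the meromorphic continuation of $w^{d_b}_s$. Since $h_s(\beta_n)=w^\star_s(\beta_n)$, the function $h_s$ has a pole of order $k_s$ at $b$ when $s\in\mathcal U_=$. It is regular at $b$ when $s\in\mathcal U_>$.

**Lower bound.** Let $h$ be meromorphic, with principal part $\sum_{j\ge1}a_j(b-\beta)^{-j}$ at $b$. Let $\Lambda h(x)$ be the coefficient of $(b-\beta)^{-1}$ in the Laurent series of $e^{-\beta x}h(\beta)$:

$$
\Lambda h(x)=e^{-bx}\sum_{j\ge1}a_j\frac{x^{j-1}}{(j-1)!}.
$$

The map $\Lambda$ is linear, and it sends $e^{-\beta r}h(\beta)$ to $\Lambda h(x+r)$. Suppose that $h$ is real on the real axis and $h(\beta_n)\ge0$ for all $n$. Then either its principal part vanishes or its leading coefficient is positive. In both cases $\Lambda h(x)\ge0$ for all large $x$.

Put $f_s:=\Lambda h_s$, and put $f_s:=0$ on $\mathcal Z$. Then $f_s=0$ on $\mathcal U_>$, while $f_s(x)\asymp x^{k_s-1}e^{-bx}$ for large $x$ on $\mathcal U_=$.

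Let $s\in\mathcal U_=$, and let $a$ be an action with no successor in $\mathcal U_<$. By (1), the function

$$
1+\sum_{s'\in\mathcal U_=\cup\,\mathcal U_>}p(s,a,s')e^{-\beta r(s,a,s')}h_{s'}(\beta)-h_s(\beta)
$$

is non-negative at each $\beta_n$. Applying $\Lambda$ gives

$$
f_s(x)\le\sum_{s'}p(s,a,s')f_{s'}(x+r(s,a,s'))\qquad(x\ge x_0).\tag{2}
$$

We choose one $x_0\ge1$ for all such pairs $(s,a)$, large enough that every $f_s$ is non-negative on $[x_0-1,\infty)$.

By Lemma 3.5, there is $c>0$ such that, for all $s\in\mathcal U_=$ and $s'\in\mathcal U_<$,

$$
cf_s(x)\le\psi^\star_s(x)\ \text{ on }[x_0-1,x_0],\qquad cf_s(x)\le p_{\min}\psi^\star_{s'}(x+1)\ \text{ on }[x_0,\infty).\tag{3}
$$

The second inequality uses $b_{s'}<b$.

Apply Lemma A.1 with $\mathcal V=\mathcal U_=$, taking $g_s=\psi^\star_s$ on $\mathcal U_<$ and $g_s=cf_s$ elsewhere. Condition 1 follows from the first part of (3). Condition 2 follows from the second part of (3) for actions with a successor in $\mathcal U_<$, and from (2) for the others. Hence $\psi^\star_s\ge cf_s$ for $x\ge x_0$. Lemma 3.5 covers bounded $x$.

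**The policy.** Let $\pi^\star$ use the safe rule on $\mathcal Z$, the action $d_{b_s}(s)$ when $0<b_s<\infty$, and any action when $b_s=0$. We show by downward induction on $b$ that, for $s\in\mathcal U_=$, the function $w^{\pi^\star}_s$ is finite on $(0,b)$ and has a pole of order $k_s$ at $b$.

The rule $d_b$ never moves from $\mathcal U_=$ to $\mathcal U_<$, because its values on $\mathcal U_=$ are finite at every $\beta_n$. The policies $\pi^\star$ and $d_b$ agree until the process leaves $\mathcal U_=$.

On $\mathcal U_>$, the induction hypothesis gives $\boldsymbol w^{\pi^\star}(\beta)\le K\boldsymbol 1\le K\boldsymbol w^{d_b}(\beta)$ for $\beta\in[b/2,b)$ and some $K\ge1$. Splitting the defining sum at the exit time from $\mathcal U_=$ yields $w^{\pi^\star}_s\le Kw^{d_b}_s$ on that interval. Together with $w^{\pi^\star}_s\ge w^\star_s$, this proves the claim.

**Upper bound.** Fix $s\in\mathcal U_=$ and write $k=k_s$. Define the measures

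$$
\mu(A):=\sum_{t\ge0}\mathbb P^{\pi^\star,s}[-\tilde R_t\in A,\ t<\tilde\tau],\qquad\nu(dy):=e^{by}\mu(dy).
$$

For $0<\operatorname{Re}z<b$ we have $\int e^{-zy}\nu(dy)=w^{\pi^\star}_s(b-z)$. The principal part of this function at $z=0$ equals $\int_0^\infty e^{-zy}Q(y)\,dy$ for a polynomial $Q$ of degree $k-1$. The remainder $E(z)$ is bounded on a disc $|z|\le2\eta$, for some $\eta\in(0,b)$.

Choose $\kappa(y)=\int\hat\kappa(\xi)e^{-i\xi y}d\xi$ with $\hat\kappa$ smooth and supported in $[-\eta,\eta]$, such that $\kappa\ge0$ and $\kappa(0)>0$. For example, take $\hat\kappa$ to be the convolution of a narrow, even, non-negative bump function with itself. For $0<\varepsilon<\eta$, Fubini's theorem gives

$$
\int\kappa(y-x)e^{-\varepsilon y}\nu(dy)=\int_0^\infty\kappa(y-x)e^{-\varepsilon y}Q(y)\,dy+\int\hat\kappa(\xi)e^{i\xi x}E(\varepsilon+i\xi)\,d\xi .
$$

Since $\kappa$ decays faster than every power, the right side is $O((1+x)^{k-1})$ for $x\ge0$, uniformly in $\varepsilon$.

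Choose $\ell>0$ with $\kappa\ge\kappa(0)/2$ on $[0,\ell]$. Letting $\varepsilon\downarrow0$ gives $\nu([x,x+\ell])=O((1+x)^{k-1})$. Summing over consecutive intervals,

$$
\mu([x,\infty))=O\big((1+x)^{k-1}e^{-bx}\big).
$$

The step into $\mathcal Z$ loses at most $1$, and the safe rule then loses at most $S$. Hence $\psi^{\pi^\star}_s(x)\le\mu([x-S-1,\infty))$, which gives the upper bound for $x\ge S+1$. For smaller $x$, use $\psi\le1$. ∎

### A.6 Proof of Corollary 3.4

For safe states, any $C\ge S$ works. For the other states with $b_s>0$, Theorem 3.3 bounds $\psi^{\pi^\star}_s(x+C)/\psi^\star_s(x)$ by a constant times $(1+C)^{k_s-1}e^{-b_sC}$. This is below $1$ for large $C$. ∎

## B Proofs of Section 4

### B.1 Consequences of Transience

Start with the set $\{\bot\}$ and repeatedly add the states at which every action has a successor in the current set. All states are added within $S$ rounds, because otherwise some decision rule would stay among the remaining states forever. So every policy reaches $\bot$ within $S$ steps with probability at least $p_{\min}^S$.

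Apply this fact at the first time that $\tilde R_t<-x-S$. For every $\pi$ and $x$, it gives

$$
p_{\min}^S\,\psi^\star_s(x+S)\le\mathbb P^{\pi,s}[\tilde R<-x]\le\psi^\pi_s(x).\tag{4}
$$

Also $\mathbb E|\tilde R|\le H$. With Markov's inequality, this gives

$$
\mathrm{CVaR}^\pi_\alpha\le H\quad(\alpha\le1),\qquad\mathrm{VaR}^\pi_\alpha\le2H\quad(\alpha\le\tfrac12).\tag{5}
$$

Finally, $(\boldsymbol I-\boldsymbol B^d(0))^{-1}$ is non-negative with row sums at most $H$, so $\rho(\boldsymbol B^d(0))\le1-1/H$. Since $\boldsymbol B^d(\beta)\le e^\beta\boldsymbol B^d(0)$, it follows that $b\ge1/H$.

### B.2 Proof of Theorem 4.1

If $s$ is safe, then $q=0$ and $\tilde R\ge-S$ under $\pi^\star$, so (5) suffices. Otherwise, (4) and Theorem 3.3 give

$$
\inf_{\pi\in\Pi_{\rm HR}}\mathbb P^{\pi,s}[\tilde R<-x]\asymp\mathbb P^{\pi^\star,s}[\tilde R<-x]\asymp x^{k-1}e^{-bx}\qquad(x\ge1).\tag{6}
$$

For fixed $K$ and $x=-q(\alpha)\pm K$, the ratio $x^{k-1}e^{-bx}/\alpha$ tends to $b^{1-k}e^{-1\mp bK}$ as $\alpha\to0$. Choosing $K$ large therefore gives an $\alpha_0>0$ such that, for all $\pi$ and $\alpha\le\alpha_0$,

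$$
\mathrm{VaR}^\pi_\alpha-K\le q(\alpha)\le\mathrm{VaR}^{\pi^\star}_\alpha+K.
$$

The function $q$ is bounded on $[\alpha_0,1]$. After enlarging $K$, the left inequality extends to $\alpha\le1/2$ by (5), and the right one extends to $\alpha<1$ by monotonicity of VaR.

For $u\le\alpha$ we have $q(\alpha)-\frac kb\log\frac\alpha u\le q(u)\le q(\alpha)$. The average of $q$ over $(0,\alpha)$ therefore lies in $[q(\alpha)-k/b,\ q(\alpha)]$. Averaging the VaR bounds proves the CVaR bounds, except for the upper bound at $\alpha>1/2$, which follows from (5). ∎

### B.3 Proof of Theorem 4.3

For each $d\in\Pi_{\rm SD}$, apply the preceding results to the MDP in which only the actions of $d$ are available. Let $b_d$, $k_d$ and $q_d$ be its parameters at $s$. By Theorem 4.1, $\mathrm{CVaR}^d_\alpha=q_d(\alpha)+O(1)$, and likewise for VaR when $\alpha\le1/2$. Comparing tails shows that $b_d\le b$ and that $\pi^\star$ has parameters $(b,k)$. We claim that

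$$
\mathrm{EVaR}^d_\alpha=q_d(\alpha)-\frac{\log L}{b_d}+O(1).\tag{7}
$$

If $b_d=\infty$, then EVaR lies in $[-S,H]$ and (7) holds. Otherwise, integrating the tail (6) gives $\mathbb E^d e^{-\beta\tilde R}\asymp(b_d-\beta)^{-k_d}$ on $(0,b_d)$, and the expectation is infinite for $\beta\ge b_d$. Hence

$$
-\mathrm{EVaR}^d_\alpha=\inf_{0<\varepsilon<b_d}\frac{L+k_d\log(1/\varepsilon)+O(1)}{b_d-\varepsilon}.
$$

Let $L$ be large. The choice $\varepsilon=1/L$ gives the upper bound $(L+k_d\log L)/b_d+O(1)$.

For the lower bound, the numerator is at least $L/2$, and $(b_d-\varepsilon)^{-1}\ge b_d^{-1}+\varepsilon b_d^{-2}$. The fraction is therefore at least

$$
\frac1{b_d}\Big(L+k_d\log L+\Big[\frac{\varepsilon L}{2b_d}-k_d\log(\varepsilon L)\Big]\Big)-O(1).
$$

The square bracket is bounded below, which proves (7) for small $\alpha$. For the remaining $\alpha$, both sides of (7) are bounded.

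The first assertion of the theorem follows from (7) for $\pi^\star$ and Corollary 4.2. For the second, $\mathrm{EVaR}^{\hat\pi}_\alpha\ge\mathrm{EVaR}^{\pi^\star}_\alpha-\delta$ and (7) give

$$
q_{\hat\pi}(\alpha)\ge q(\alpha)+\Big(\frac1{b_{\hat\pi}}-\frac1b\Big)\log L-\delta-O(1)\ge q(\alpha)-\delta-O(1).
$$

The constants are uniform because $\Pi_{\rm SD}$ is finite. Theorem 4.1 completes the proof. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

If $s$ is safe, the difference is at most $2H+S$ by (5). Assume that $s$ is unsafe.

*All policies.* By (4) and Lemma 3.5, we have $\mathbb P^{\pi,s}[\tilde R<y]\ge p_{\min}^{2S}e^{b(y-2S)}$ for $y\le S$. Put

$$
y_\alpha:=2S+\frac{2S\log(1/p_{\min})-\log(1/\alpha)}b .
$$

If $y_\alpha<S$, then $\mathrm{CVaR}^\pi_\alpha\le\mathrm{VaR}^\pi_\alpha\le y_\alpha$. Otherwise (5) gives the bound $y_\alpha+2H$. Since $1/b\le H$, the objective in either version of the theorem is at most

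$$
-\frac{\log(1/\alpha)}b+2S+2H+2SH\log\frac1{p_{\min}}.\tag{8}
$$

*The policy $\pi^\star$.* Let $\boldsymbol B(\cdot)$ be its reachable block, as in Appendix A.2. Then $\rho(\boldsymbol B(b))=1$ and $\rho(\boldsymbol B(0))\le e^{-1/H}$. Put $\eta:=1/(L+1)$ and $\beta:=(1-\eta)b$. Log-convexity gives

$$
\rho(\boldsymbol B(\beta))\le e^{-\eta/H}\le1-\frac{\eta}{2H},\qquad\text{so}\qquad|\det(\boldsymbol I-\boldsymbol B(\beta))|\ge\Big(\frac\eta{2H}\Big)^S.
$$

Each row of $\boldsymbol I-\boldsymbol B(\beta)$ has $\ell_1$-norm at most $2e^\beta$. By Hadamard's inequality, each cofactor is at most $(2e^\beta)^S$ in absolute value. Cramer's rule yields

$$
w^{\pi^\star}_s(\beta)\le S(4He^\beta/\eta)^S\le(16HLe^\beta)^S .
$$

Since $\tilde R\ge\tilde R_{\tilde\tau-1}-S-1$, we have $\mathbb Ee^{-\beta\tilde R}\le e^{\beta(S+1)}w^{\pi^\star}_s(\beta)$. Using $1/\beta=(1+1/L)/b$ and $1/b\le H$,

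$$
\begin{aligned}
-\mathrm{EVaR}^{\pi^\star}_\alpha&\le2S+1+\frac{\log(1/\alpha)+S\log(16HL)}\beta\\
&\le\frac{\log(1/\alpha)}b+2S+1+H+SH\big(\log L+1+2\log(16H)\big).
\end{aligned}
$$

Add (8), and use $4S+3H+1\le8SH$ and $9+2\log16<15$. ∎

### C.2 Proof of Theorem 5.2

In this proof, constants depend only on $S$ and $H$. Put $m:=S-3$ and $\lambda:=-\log(1-H^{-1}-H^{-2})$. Then $1/\lambda\ge H^2/(H+1)-1>H-2$. For a large parameter $x$, let

$$
\delta_-:=\frac{\log^2x}{x},\qquad\delta_+:=\frac{2m\log x}{\lambda x},\qquad\Delta:=\frac{mx}{\lambda\log x}.
$$

**The MDP.** There is an initial state, a junction, a state $o$, and a chain $c_1,\dots,c_m$.

- Every state except the junction loops with probability $e^{-\lambda}$, advances with probability $H^{-2}$, and terminates with probability $H^{-1}$.
- The initial state advances to the junction, and $c_i$ advances to $c_{i+1}$. The states $o$ and $c_m$ advance to $\bot$.
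- At the junction, the policy selects $o$ or $c_1$. The process moves there with probability $1-H^{-1}$ and otherwise terminates.
- Only loops incur a loss. Each loop loses $1$ at the initial state, $1+\delta_+$ at $o$, and $1-\delta_-$ in the chain.

The expected horizon is at most $H$, and $p_{\min}=H^{-2}$. We rescale the rewards at the end.

The loop counts $\tilde n_0,\tilde n_1,\dots$ at successive looping states satisfy $\mathbb P[\tilde n_i\ge n]=e^{-\lambda n}$. They are independent of one another and of how the loops are exited.

**Stationary policies.** A stationary policy selects one of the two branches with probability at least $1/2$, independently of $\tilde n_0$. All states of that branch are then visited with probability bounded below by a constant.

For the branch $o$,

$$
\mathbb P[(1+\delta_+)\tilde n_1>x]\ge e^{-\lambda(x-\delta_+x/2+1)}=e^{-\lambda}x^me^{-\lambda x}.
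$$

For the chain, there are at least $\delta_-^{-m}$ integer tuples $(n_1,\dots,n_m)\in[0,1/\delta_-]^m$. Each has sum $n\le m/\delta_-\le x$. The probability that a given tuple occurs and that $\tilde n_0>x-(1-\delta_-)n$ is at least

$$
(1-e^{-\lambda})^m e^{-\lambda(x+\delta_-n+1)}=\Omega(e^{-\lambda x}).
$$

So there is $c>0$ such that every stationary policy loses more than $x$ with probability greater than

$$
\alpha:=c\,x^m(\log x)^{-2m}e^{-\lambda x}.
$$

Its $\mathrm{VaR}_\alpha$ is therefore at most $-x$. By continuity, every sufficiently small $\alpha$ has this form, and $\log L=\log x+O(1)$.

**A policy with memory.** Put

$$
y:=x-\frac{(m-1)\log x-2m\log\log x}\lambda .
$$

At the junction, compute $z:=y-\tilde n_0$. Select $o$ if $z\le\Delta$, and select the chain otherwise. Early termination only reduces the loss, so the expected loss in excess of $y$, given $\tilde n_0$, has the following bounds.

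- If $z<0$, it is $O(1+|z|)$.
- If $0\le z\le\Delta$, it is $O(e^{-\lambda z/(1+\delta_+)})=O(e^{-\lambda z})$, because $\delta_+\Delta=O(1)$.
- If $z>\Delta$, the negative binomial tail bounds it by $O(x^{m-1}e^{-\lambda z/(1-\delta_-)})$. This is $O(e^{-\lambda z})$, because $\lambda\delta_-\Delta=m\log x$.

Summing over the values of $\tilde n_0$ gives

$$
\mathbb E(-y-\tilde R)^+=O(xe^{-\lambda y})=O(\alpha).
$$

By the variational formula for CVaR, this policy has $\mathrm{CVaR}_\alpha\ge-y-O(1)$.

Finally, divide all rewards by $1+\delta_+$, so that they lie in $[-1,1]$. The difference in the theorem is then at least

$$
\frac{x-y-O(1)}{1+\delta_+}=\frac{S-4-o(1)}\lambda\,\log L .
$$

Since $1/\lambda>H-2$, this exceeds $(S-4)(H-2)\log L$ for all sufficiently small $\alpha$. ∎
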